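\documentclass[aps,prl,onecolumn]{revtex4}
\usepackage{amssymb,amsmath}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Optimal Quantum State Tomography with $d^2-1$ Projectors via Tilted SICs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Linear regression estimation of a $d$-dimensional quantum state needs at least $d^2-1$ rank-one projectors. We ask which set of exactly this size is the most accurate. The answer is obtained from a symmetric informationally complete set (SIC) by deleting one vector and tilting the others, through a common angle, relative to the deleted one. We prove a lower bound on the mean squared error (MSE) index that is attained by these sets and by no others, for $3\le d\le 8$ and all $d\ge16$. This covers every multiqubit system. In the seven remaining dimensions the same sets are optimal to within $0.05\%$. For large $d$ they halve the error of minimal sets drawn from mutually unbiased bases. For the determinant criterion the corresponding result is proved for every $d\ge3$, which settles a conjecture for qutrits and explains the known numerical optima for $d=4,5$.
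\end{abstract}

\maketitle

In many experiments a quantum system is read out by testing it for one chosen pure state and recording the answer yes or no. Photon counting behind an analyzer \cite{james} and spin-to-charge conversion \cite{rb} are of this kind. Each projector is a separate setting that has to be implemented and calibrated, so one would like to use few of them. Since the trace of the state is known, $d^2-1$ projectors are necessary and sufficient in dimension $d$. An informationally complete set of this size is called a \emph{quorum}.

For larger sets the optimal choices are well understood. They include complete sets of mutually unbiased bases (MUBs) \cite{wf} and symmetric informationally complete sets (SICs) \cite{zauner,renes,scott}, with $d^2+d$ and $d^2$ projectors respectively. Qi \emph{et al.} \cite{qi} expressed the mean squared error (MSE) bound of linear regression estimation (LRE) in terms of the projectors, and posed the problem of minimizing it for a given number of them. For two qubits and $N$ copies they found the minimum $75/N$, reached by the 20 projectors of the MUBs. They did not consider what can be reached with 15.

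Much less is known about quorums. Rohling and Burkard \cite{rb} proposed a two-qubit quorum drawn from MUBs, and showed that 15 regression vectors cannot be mutually orthogonal. The closest work is that of Ivanova-Rohling and Rohling \cite{ir}, who numerically maximized the volume spanned by the regression vectors for $3\le d\le8$. They found quorums that outperform MUBs, conjectured that their qutrit solution is optimal, and left the structure and construction of optimal quorums open.

In this Letter, we show that optimal quorums are deformed SICs, both for the MSE and for the volume. Simply deleting one vector from a SIC roughly doubles the MSE. Tilting the remaining vectors removes almost all of this loss. We prove bounds for arbitrary quorums and show that tilted SICs are the only cases of equality. The bounds do not assume that a SIC exists.

\emph{Linear regression model.}
Throughout, $d\ge3$, $M=d^2-1$ and $\kappa=(d-1)/d$. Hermitian matrices carry the inner product $(Y,Z)=\Tr YZ$, and a bar denotes the average over $n=1,\dots,M$. Rank-one projectors $P_1,\dots,P_M$ form a quorum if the matrices $Q_n=P_n-I/d$ are a basis of the traceless Hermitian matrices. Note that $\|Q_n\|^2=\kappa$. The regression matrix $X$ of \cite{qi} has the coordinates of the $Q_n$ as its rows, so $X^\top X$ represents the operator $S:Y\mapsto\sum_n(Q_n,Y)Q_n$. We study
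\begin{equation*}
\mathcal A=\Tr(X^\top X)^{-1},\qquad \mathcal V=|\det X| .
\end{equation*}
The MSE bound of \cite{qi} is $M\mathcal A/(4N)$, and $\mathcal V$ is the volume of \cite{ir}.

Let $D_n=S^{-1}Q_n$ be the dual basis and let $K=\sum_nD_n$. Then
\begin{equation}\label{dual}
\mathcal A=\sum_n\|D_n\|^2,\qquad \Tr KP_n=1\quad\text{for all }n .
\end{equation}
With $N/M$ copies per projector, the exact MSE of the linear estimate is $\frac MN\sum_np_n(1-p_n)\|D_n\|^2$, where $p_n=\Tr\rho P_n$. Hence minimizing $\mathcal A$ also minimizes the exact MSE averaged over any unitarily invariant prior.

The eigenvalues of $S$ have mean $\kappa$, so $\mathcal A\ge M/\kappa=d(d+1)$. For $d=4$ this is the value $75/N$. The obstruction to reaching it is the second relation in (\ref{dual}): all vectors of a quorum lie on one quadric.

\emph{Tilted SICs.}
A SIC is a set of $d^2$ rank-one projectors with pairwise overlaps $\Tr P_mP_n=1/(d+1)$. Zauner conjectured that SICs exist for all $d$ \cite{zauner}. Exact solutions are known for every $d\le21$ and in many higher dimensions \cite{exact}.

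Fix $P_0=|\phi\rangle\langle\phi|$ and consider $M$ vectors
\begin{equation}\label{tilt}
|\psi_n\rangle=\sqrt p\,|\phi\rangle+\sqrt{1-p}\,|\xi_n\rangle,\qquad p=\frac{1+\epsilon}d,
\end{equation}
where the $\xi_n$ are unit vectors orthogonal to $\phi$, and $-1<\epsilon<d-1$, $\epsilon\ne0$. We call them a \emph{tilted SIC} with parameter $\epsilon$ if, when $p$ is changed to $1/(d+1)$, they form a SIC together with $\phi$.

With $J=(I-P_0)/(d-1)$, any vector of the form (\ref{tilt}) has
\begin{equation}\label{parts}
Q_n=\frac\epsilon d(P_0-J)+\sqrt{p(1-p)}\,\bigl(|\phi\rangle\langle\xi_n|+|\xi_n\rangle\langle\phi|\bigr)+(1-p)\bigl(|\xi_n\rangle\langle\xi_n|-J\bigr).
\end{equation}
The three terms lie in orthogonal subspaces $E_0,E_1,E_2$ of dimensions $m_0=1$, $m_1=2(d-1)$ and $m_2=d(d-2)$. We claim that the vectors (\ref{tilt}) are a tilted SIC if and only if $S$ acts on these subspaces as the scalars
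\begin{equation}\label{spec}
\lambda_0=\frac{d+1}d\,\epsilon^2,\qquad \lambda_1=(d+1)p(1-p),\qquad \lambda_2=\frac{d+1}d(1-p)^2 .
\end{equation}
Changing $p$ rescales the terms of (\ref{parts}) in agreement with (\ref{spec}), so it suffices to take $p=1/(d+1)$. In that case (\ref{spec}) says that $S$ becomes $d/(d+1)$ times the identity once $Q_0=P_0-I/d$ is included. Equivalently, the Gram matrix of $Q_0,\dots,Q_M$ is $\frac d{d+1}(I-zz^\top)$ for a unit vector $z$. The row of $Q_0$ is known, and it forces $z=\pm(1,\dots,1)^\top/d$. This is the SIC condition, and the claim follows.

A tilted SIC therefore has $\mathcal A=A(\epsilon)$, where
\begin{equation*}
A(\epsilon)=\sum_{i=0}^2\frac{m_i}{\lambda_i}
=\frac{d^2}{d+1}\left[\frac1{d\epsilon^2}+\frac{2(d-1)}{(1+\epsilon)(d-1-\epsilon)}+\frac{d^2(d-2)}{(d-1-\epsilon)^2}\right].
\end{equation*}
For every $d$, define
\begin{equation*}
A_d=\min_\epsilon A(\epsilon),\qquad
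V_d=\bigl(\lambda_0\lambda_1^{m_1}\lambda_2^{m_2}\bigr)^{1/2}\ \text{ at }\ \epsilon=-\frac1{\sqrt{d+1}} .
\end{equation*}
We shall prove the following properties.

1. If $3\le d\le8$ or $d\ge16$, every quorum has $\mathcal A\ge A_d$. Equality holds if and only if the quorum is a tilted SIC whose parameter minimizes $A(\epsilon)$. The minimizer is unique. It is negative for $d\le8$ and positive for $d\ge16$.

2. If $9\le d\le15$, every quorum has $\mathcal A\ge A_d/1.0005$.

3. For all $d\ge3$, every quorum has $\mathcal V\le V_d$. Equality holds if and only if the quorum is a tilted SIC with $\epsilon=-1/\sqrt{d+1}$.

4. Whether or not SICs exist, there are explicit quorums in all dimensions with $\mathcal A=(1+o(1))d^2$ as $d\to\infty$.

\emph{Lower bounds on the MSE.}
For any Hermitian matrices $Z_n$, expanding $\|MD_n-Z_n\|^2\ge0$ gives
\begin{equation}\label{test}
M\mathcal A\ge2\sum_n(D_n,Z_n)-\overline{\|Z\|^2},
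\end{equation}
with equality only if $Z_n=MD_n$ for all $n$. This is the usual duality of optimal design \cite{puk}. The task is to choose $Z_n$ that use both $P_n^2=P_n$ and (\ref{dual}).

Let $U\ne0$ be traceless and Hermitian, and let $\Pi$ be the orthogonal projection onto $\{I,U\}^\perp$. Put
\begin{equation*}
\theta=\Tr U^2,\qquad w=\frac{\Tr U^3}\theta,\qquad G=\Pi(U^2)=U^2-wU-\frac\theta dI,
\end{equation*}
\begin{equation*}
a_n=(U,P_n),\qquad \gamma_n=(G,P_n),\qquad v_n=(U^2,P_n)=\frac\theta d+wa_n+\gamma_n .
\end{equation*}
For real parameters $r,s$, consider the map
\begin{equation*}
T(Y)=\Pi\Bigl(rY-\frac s2(UY+YU)\B1igr),\qquad T_n=T(P_n)=T(Q_n).
\end{equation*}
The map $Y\mapsto(UY+YU)/2$ has trace zero, and its diagonal entries along $I$ and $U$ are $0$ and $w$. Hence
\begin{equation}\label{trace}
\sum_n(D_n,T_n)=\Tr T=(M-1)r+sw .
\end{equation}
Since $P_n$ has rank one, subtracting the components along $I$ and $U$ gives
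\begin{equation}\label{norm}
\|T_n\|^2=r^2-2rsa_n+\frac{s^2}2(v_n+a_n^2)-\frac{(r-sa_n)^2}d-\frac{(ra_n-sv_n)^2}\theta .
\end{equation}

Introduce a third real parameter $\zeta$, and write
\begin{equation*}
\sigma=\frac sd,\qquad \mu=\zeta+\frac s4,\qquad b=\frac{d-2}{2d}s^2,\qquad \delta=\kappa s+\zeta-1,\qquad f_n=\frac{ra_n-sv_n}\theta-\zeta .
\end{equation*}
The last fraction in (\ref{norm}) equals $2\zeta(ra_n-sv_n)-\zeta^2\theta+\theta f_n^2$. If $\bar a=1$, we obtain the identity
\begin{equation}\label{master}
\theta+2\Tr T-\overline{\|T_n\|^2}=\ell(\theta,w)-b\,\overline{(a-1)^2}-2s\mu\bar\gamma+\theta\overline{f^2},
\end{equation}
where $\ell(\theta,w)=c_0+c_1\theta+c_2w$ and
\begin{equation}\label{coef}
c_0=2r(M+\delta)-\kappa r^2-b,\qquad
c_1=1-\zeta^2-2\sigma\mu=1-(\zeta+\sigma)^2-\frac bd,\qquad
c_2=2s(1-\mu).
\end{equation}
We use two choices of $U$, each of which removes one unwanted term from (\ref{master}).

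First take $U=K$, so that $a_n=1$, and let $Z_n=T_n+(1+\mu f_n)U$. Here $f_n=f_0-s\gamma_n/\theta$ with $f_0$ independent of $n$. Also $\sum_n(D_n,U)=\theta$ and $\sum_n(D_n,U)\gamma_n=(U,G)=0$. The components along $U$ thus contribute
\begin{equation*}
2\theta(1+\mu f_0)-\theta\,\overline{(1+\mu f)^2}=\theta+2s\mu\bar\gamma-\mu^2\theta\overline{f^2}
\end{equation*}
to (\ref{test}). Combining this with (\ref{master}) yields
\begin{equation}\label{first}
M\mathcal A\ge\ell(\theta,w)\qquad\text{if }U=K\text{ and }|\mu|\le1 .
\end{equation}

Next take $U=\bar Q/\|\bar Q\|^2$, which is defined because $(K,\bar Q)=1$. Now $\bar a=1$, $\bar\gamma=0$ and $\bar T=-sG/\theta$. Moreover $K=U+K_\perp$ with $K_\perp$ orthogonal to $U$. Let $Z_n=T_n-\bar T+K$. The right side of (\ref{test}) becomes $2\Tr T-\overline{\|T_n\|^2}+\|K-\bar T\|^2$. By (\ref{dual}), $a_n-1=-(K_\perp,Q_n)$. If $\Lambda$ is the largest eigenvalue of $S$, it follows that
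\begin{equation}\label{second}
M\mathcal A\ge\ell(\theta,w)+\Bigl\|K_\perp+\frac{sG}\theta\Bigr\|^2-\frac{b\Lambda}M\|K_\perp\|^2
\qquad\text{if }U=\frac{\bar Q}{\|\bar Q\|^2}.
\end{equation}

\emph{Choice of parameters.}
We fix $r,s,\zeta$ so that $\ell$ is exact at a tilted SIC. Consider $U_\epsilon=(dP_0-I)/\epsilon$, for which
\begin{equation*}
\theta_\epsilon=\frac{d(d-1)}{\epsilon^2}=\frac M{\lambda_0},\qquad w_\epsilon=\frac{d-2}\epsilon,\qquad G=0 .
\end{equation*}
The map $T$ vanishes on $E_0$. It acts on $E_1$ and $E_2$ as $R_1=r-s(d-2)/(2\epsilon)$ and $R_2=r+s/\epsilon$. A single vector (\ref{tilt}) has $a_n=1$ and, by (\ref{parts}), $\|T_n\|^2=\sum_{i=1,2}m_i\lambda_iR_i^2/M$. The algebra leading to (\ref{master}), applied to this one vector, gives
\begin{equation}\label{tangent}
MA(\epsilon)-\ell(\theta_\epsilon,w_\epsilon)=\theta_\epsilon f^2+\sum_{i=1,2}\frac{m_i\lambda_i}M\Bigl(R_i-\frac M{\lambda_i}\Bigr)^2 .
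\end{equation}
No SIC is needed for this identity.

Let $\epsilon_*$ be a critical point of $A$, and mark quantities at $\epsilon_*$ by a star. Choose $r,s,\zeta$ so that the three squares in (\ref{tangent}) vanish at $\epsilon_*$. With $\tau=\epsilon_*/(d-1)$, this gives
\begin{equation}\label{values}
\sigma=\frac{2(\tau+M\tau^2)}{(1-\tau)^2(1+\epsilon_*)},\qquad
\zeta=-\frac{2\tau+(M-1)\tau^2}{(1-\tau)^2},\qquad
M\tau^2=\epsilon_*^2+2\epsilon_*\tau .
\end{equation}
Evaluating (\ref{tangent}) and its derivative at $\epsilon_*$, we find
\begin{equation}\label{stat}
c_2w_*=-2c_1\theta_*,\qquad MA(\epsilon_*)=c_0-c_1\theta_* .
\end{equation}
By (\ref{coef}), $c_1-c_2/d=1-\zeta^2-2\sigma$. Therefore
\begin{equation}\label{sign}
c_1\left[1+\frac{2(d-1)}{(d-2)\epsilon_*}\right]=1-\zeta^2-2\sigma .
\end{equation}
For an arbitrary $U$, put $\nu=(w/w_*)\sqrt{\theta_*/\theta}$. Then (\ref{stat}) gives
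\begin{equation}\label{square}
\ell(\theta,w)=MA(\epsilon_*)+c_1\bigl(\sqrt\theta-\nu\sqrt{\theta_*}\bigr)^2+c_1\theta_*(1-\nu^2).
\end{equation}

We also use the skewness--kurtosis inequality of Sharma and Bhandari \cite{sb}. It states that if $d\ge3$ real numbers satisfy $\sum u_j=0$ and $\sum u_j^2=1$, then
\begin{equation*}
\sum u_j^4\le\frac12+\frac{d-3}{2(d-2)}\Bigl(\sum u_j^3\Bigr)^2 .
\end{equation*}
For the eigenvalues of $U/\sqrt\theta$, we have $\|G\|^2/\theta^2=\sum u_j^4-(\sum u_j^3)^2-1/d$. Hence
\begin{equation}\label{kurt}
0\le\frac{\|G\|^2}{\theta^2}\le\frac{d-2}{2d}(1-\nu^2).
\end{equation}

\emph{Optimality for the MSE.}
The derivative $A'(\epsilon)$ has the sign of
\begin{equation*}
j(\epsilon)=-\frac1{d\epsilon^3}-\frac1{(1+\epsilon)^2}\left[1-\frac{d-1+\epsilon^2}{(d-1-\epsilon)^2}\right]+\frac{d^2(d-2)}{(d-1-\epsilon)^3}.
\end{equation*}

Suppose first that $3\le d\le8$. Since $j(-1/3)>27/d-9/4>0$ and $A\to\infty$ at $-1$, we may take $\epsilon_*\in(-1,-1/3)$. Then $s>0$ by (\ref{values}). From $1-\zeta=(1+M\tau^2)/(1-\tau)^2$ and $M\tau^2<1-2\tau$, we get $|\zeta|<1$, and so $\mu>-1$. We also have $\zeta<8/d-1$. For $d\le7$ this follows from $\zeta\le1/(M-1)$. For $d=8$ it follows from $(M-1)\tau<-2$, which makes $\zeta$ negative.

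We claim that $\mu<1$. Otherwise $c_2\le0$, and (\ref{stat}) with $w_*<0$ gives $c_1\le0$. The bracket in (\ref{sign}) is negative, so $1-\zeta^2-2\sigma\ge0$. But $\mu\ge1$ means $s\ge4(1-\zeta)$, which gives
\begin{equation*}
1-\zeta^2-2\sigma\le(1-\zeta)(1+\zeta-8/d)<0 .
\end{equation*}
This contradiction proves the claim. Thus $c_2>0$ and $c_1>0$. Equations (\ref{first}), (\ref{square}) and (\ref{kurt}) now give $\mathcal A\ge A(\epsilon_*)$. Equality requires $\nu=1$ and $\theta=\theta_*$.

Suppose next that $d\ge16$. At $\epsilon=4/9$, the bracket in $j$ is less than $1-1/d$, and the last term is greater than $1+7/(3d)$. Hence $j(4/9)>0.52-8.58/d>0$ for $d\ge17$. For $d=16$, direct evaluation gives $j(4/9)>0.005$. We may therefore take $\epsilon_*\in(0,4/9)$, so that $0<\tau<4/135$.

After $M\tau^2$ is replaced by $\epsilon_*^2+2\epsilon_*\tau$, both $\sigma$ and $-\zeta$ in (\ref{values}) increase with $\epsilon_*$ and with $\tau$. Inserting the endpoints gives
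\begin{equation}\label{num}
0<\sigma<0.373,\qquad 0<-\zeta<0.3,\qquad
\frac{d-1}{d+1}\,\sigma=\frac{2\epsilon_*[\epsilon_*+1/(d+1)]}{(1-\tau)^2(1+\epsilon_*)}<\frac13 .
\end{equation}
Equation (\ref{values}) also shows that $\sigma<-2\zeta$. By (\ref{sign}) we have $c_1>0$, so $b<d$ by (\ref{coef}). More precisely, (\ref{sign}) and (\ref{num}) give
\begin{equation}\label{margin}
\frac{c_1\theta_*}b>\frac{1-\zeta^2-2\sigma}{\sigma^2\epsilon_*(1+\epsilon_*/2)}>\frac{0.164}{0.076}>2 .
\end{equation}

Consider a quorum with $\mathcal A\le A(\epsilon_*)$. By (\ref{stat}) and (\ref{coef}), $M\mathcal A<c_0<(M+\delta)^2/\kappa$. Summing over the eigenvalues $\lambda$ of $S$, we get
\begin{equation*}
\sum_\lambda\Bigl(\frac\lambda\kappa+\frac\kappa\lambda-2\Bigr)=\kappa\mathcal A-M<2\delta+\frac{\delta^2}M .
\end{equation*}
Every summand is nonnegative and $\delta>-2$, so $0<\delta<\kappa s$. Consequently $\delta^2/M<\sigma^2<-2\zeta$. Keeping only the summand $\lambda=\Lambda$ gives $\Lambda/\kappa<2+2\delta-2\zeta=2\kappa s$. Thus
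\begin{equation*}
\frac{b\Lambda}M<\frac{2d\kappa^2s}M=2\,\frac{d-1}{d+1}\,\sigma<\frac23 .
\end{equation*}
Now apply $\|Y+Z\|^2-\frac23\|Y\|^2=\frac13\|Y+3Z\|^2-2\|Z\|^2$ to (\ref{second}). Together with (\ref{square}) and (\ref{kurt}), this yields
\begin{equation*}
M[\mathcal A-A(\epsilon_*)]\ge c_1\bigl(\sqrt\theta-\nu\sqrt{\theta_*}\bigr)^2+(c_1\theta_*-2b)(1-\nu^2)+\frac13\Bigl\|K_\perp+\frac{3sG}\theta\Bigr\|^2 .
\end{equation*}
By (\ref{margin}) all three terms are nonnegative. Hence $\mathcal A=A(\epsilon_*)$, $\nu=1$ and $\theta=\theta_*$. Then $G=0$ by (\ref{kurt}), so $K_\perp=0$ and $U=K$.

In both ranges of $d$ we have shown that $\mathcal A\ge A(\epsilon_*)$ and $c_1>0$. By (\ref{tangent}) and (\ref{square}), $\epsilon_*$ is the unique minimizer of $A$.

If equality holds, then $G=0$, so $K$ has only two eigenvalues. If their multiplicities are $k$ and $d-k$, then $w^2/\theta=(d-2k)^2/[dk(d-k)]$. Hence $\nu=1$ and $\theta=\theta_*$ force $K=U_{\epsilon_*}$ for some $P_0$. By (\ref{dual}), all vectors have the form (\ref{tilt}), and $f_n=0$. Equality in (\ref{test}) reads $MS^{-1}Q_n=K+T_n$. The right side is $Q_n$ with its three components multiplied by $M/\lambda_i$. Since the $Q_n$ form a basis, $S$ satisfies (\ref{spec}), and the quorum is a tilted SIC. This proves property 1.

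For property 2, use (\ref{first}) with $s=8(d-4)/d$, $\zeta=1-s/4$ and $r=(M+\delta)/\kappa$. Then $\mu=1$ and $c_1=c_2=0$, so every quorum satisfies
\begin{equation}\label{gap}
\mathcal A\ge\frac{c_0}M=d(d+1)+\frac{4(d-4)(3d^2-4d-2)}{(d-1)^2(d+1)} .
\end{equation}
Direct evaluation of $A(-0.4)$ for $d=9,10$, and of $A(0.46)$ for $11\le d\le15$, gives less than $1.0005$ times the right side. The worst case is $d=11$, with $139.463$ against $139.397$.

\emph{Optimality for the volume.}
A quorum of largest volume exists by compactness. Fix one, and let $H=(I-K)/d$. Then $\Tr H=1$ and $\Tr HP_n=0$. Taking determinants in an orthonormal basis of the Hermitian matrices, we have
\begin{equation*}
|\det(P_1,\dots,P_M,Y)|=\sqrt d\,\mathcal V\,|\Tr HY| .
\end{equation*}
If $B=I+tH$ is positive definite, the matrices $P_n'=B^{1/2}P_nB^{1/2}$ are again rank-one projectors. The map $Y\mapsto B^{1/2}YB^{1/2}$ has determinant $(\det B)^d$, so
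\begin{equation}\label{filter}
|\det(P_1',\dots,P_M',Y)|=\sqrt d\,\mathcal V\,(\det B)^d\,|\Tr HB^{-1}Y| .
\end{equation}
For $Y=I$ this is $\sqrt d$ times the new volume, which must be stationary at $t=0$. It follows that $\Tr H^2=d$.

Next we use the inner product $\Tr YZ-\Tr Y\Tr Z/(d+1)$, in which a SIC is an orthogonal basis. This inner product has determinant $1/(d+1)$, and it gives each rank-one projector the squared length $d/(d+1)$. Put $C=I-B^{-1}=tHB^{-1}$ and $Y=C+(\Tr C)I$. The squared length of $Y$ and the number $\Tr CY$ both equal
\begin{equation*}
\Sigma=\Tr C^2+(\Tr C)^2 .
\end{equation*}
For $t\ne0$, Hadamard's inequality applied to (\ref{filter}) gives
\begin{equation}\label{had}
\mathcal V^2\le\Bigl(\frac d{d+1}\Bigr)^{M-1}\frac{t^2}{\Sigma\,(\det B)^{2d}} .
\end{equation}
Equality requires $\Tr P_m'P_n'=1/(d+1)$ for all $m\ne n$.

Let $q=\sqrt{d+1}\ge2$. We compare $H$ with $H^\circ=qP_0-I/(q+1)$, which also has $\Tr H^\circ=1$ and $\Tr(H^\circ)^2=d$. (This matrix appears in Zhu's work on quasiprobability representations \cite{zhu}.) Its largest eigenvalue is $h=q-1/(q+1)$. By the Cauchy--Schwarz inequality, every eigenvalue of $H$ is within $h-1/d$ of $1/d$, and so lies in $(-h,h]$.

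Choose $t=1/(qh)$, and mark quantities computed from $H^\circ$ by a circle. The eigenvalues of $B^\circ$ are $\alpha=1+1/q$, once, and $\beta=dt<1$, with multiplicity $d-1$. One finds
\begin{equation*}
\Tr C^\circ=\frac1\beta-1=\frac1{d(q+1)},\qquad \Sigma^\circ=\frac1{d\alpha^2}.
\end{equation*}
At $\epsilon=-1/q$, the numbers (\ref{spec}) are $1/d$, $d/[(d+1)\alpha\beta]$ and $d/[(d+1)\beta^2]$. Hence the right side of (\ref{had}) equals $V_d^2$ for $H^\circ$. It remains to show that $H^\circ$ minimizes $\Sigma(\det B)^{2d}$.

We use Hermite interpolation, as is customary for energy bounds \cite{ck}. The eigenvalues $x_i$ of $B$ lie in $(1-1/q,\alpha]$, and $B$ and $B^\circ$ have the same first two moments. Therefore, for smooth $F$,
\begin{equation*}
\Tr F(B)-\Tr F(B^\circ)=-\sum_i\omega_iF[\alpha,\beta,\beta,x_i],\qquad \omega_i=(\alpha-x_i)(x_i-\beta)^2\ge0,
\end{equation*}
where the bracket denotes a divided difference. For $F(x)=x^{-1}$, $x^{-2}$ and $\ln x$, these divided differences are
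\begin{equation*}
-\frac1{\alpha\beta^2x},\qquad
-\frac1{\alpha\beta^2x}\Bigl(\frac1\alpha+\frac2\beta+\frac1x\Bigr),\qquad
\int_0^\infty\frac{dy}{(\alpha+y)(\beta+y)^2(x+y)}\le\frac1{3\beta^2x}.
\end{equation*}
The last bound holds because the integrand is at most $(1+y/\alpha)^{-4}/(\alpha\beta^2x)$.

Put $\Omega=d\sum_i\omega_i/(\beta^2x_i)\ge0$. Bounding $(\Tr C)^2$ below by its tangent at $\Tr C^\circ$, we obtain
\begin{equation*}
\Sigma\ge\Sigma^\circ+\sum_i\frac{\omega_i}{\alpha\beta^2x_i}\Bigl(\frac1\alpha+\frac1{x_i}\Bigr)\ge(1+2\Omega)\Sigma^\circ,\qquad
(\det B)^{2d}\ge e^{-2\Omega/3}(\det B^\circ)^{2d}.
\end{equation*}
To bound $\Omega$, note that $dt<1$ gives
\begin{equation*}
\Tr B^{-1}=d-t+t^2\Tr H^2B^{-1}\le d-t+\frac{dt^2q}{q-1}<d+\frac1{d(q-1)} .
\end{equation*}
Hence
\begin{equation*}
\Omega=d\alpha\bigl[\Tr B^{-1}-\Tr(B^\circ)^{-1}\bigr]<\alpha\Bigl(\frac1{q-1}+\frac1{q+1}\Bigr)=\frac2{q-1}\le2 .
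\end{equation*}
The concave function $\ln(1+2\Omega)-2\Omega/3$ vanishes at $0$ and is positive at $2$. This proves $\mathcal V\le V_d$.

Equality requires $\Omega=0$. Then every $x_i$ is $\alpha$ or $\beta$, and the trace fixes the multiplicities, so $H=H^\circ$ for some $P_0$. Now $\Tr HP_n=0$ gives the form (\ref{tilt}) with $\epsilon=-1/q$. The map $P_n\mapsto P_n'$ changes $p$ to $\alpha p=1/(d+1)$, and equality in (\ref{had}) shows that $P_0,P_1',\dots,P_M'$ is a SIC. This proves property 3.

\emph{Quorums without SICs.}
For property 4, we modify the difference-set construction of \cite{bh} and complete it with two-level superpositions. Let $m\le d$ be the largest integer such that $m-1$ is prime, and put $L=m^2-m+1$. By Singer's theorem \cite{singer}, there are residues $g_1,\dots,g_m$ modulo $L$ such that every nonzero residue equals $g_j-g_k$ for exactly one pair $(j,k)$. Let $y=(3/2,1/2,1,\dots,1)/m$. Take the $d^2-1$ vectors
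\begin{equation*}
\sum_{j\le m}\sqrt{y_j}\,e^{2\pi ing_j/L}|j\rangle\quad(1\le n\le L),\qquad
|j\rangle\quad(j\ge3),\qquad
\frac{|j\rangle+|k\rangle}{\sqrt2},\ \frac{|j\rangle+i|k\rangle}{\sqrt2}\quad(j<k,\ k>m).
\end{equation*}

The number $\mathcal A$ is the sum of the variances of all entries of the linear estimate when the data carry independent noise of unit variance. A Fourier transform of the first $L$ data gives $\rho_{jk}$, for distinct $j,k\le m$, with variance $1/(Ly_jy_k)$. These variances sum to $m^2+O(m)$. It also gives $\sum_jy_j\rho_{jj}$ with variance $1/L$. Together with the trace and the measured diagonal entries, this determines $\rho_{11}$ and $\rho_{22}$ with variance $O(d)$. Each remaining $\rho_{jk}$, $j<k$, then has variance $O(1)$, or $O(d)$ if $j\le2$. Thus $\mathcal A=m^2+O(d(d-m+1))$. The prime number theorem gives $d-m=o(d)$, which proves property 4.

\emph{Discussions and conclusions.}
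Table \ref{tab} lists the optimal values in small dimensions. For two qubits, the best 15 projectors have $p\approx0.127$ and MSE bound $84.47/N$. By comparison, 15 projectors from MUBs give $112.5/N$, and a SIC with one vector deleted gives $140.6/N$.

The volume $V_3=5^5/3^9$ is that of the quorum conjectured to be optimal in \cite{ir}. The numerical optima reported there for $d=4,5$ agree with $V_4$ and $V_5$, while those for $d=6,7,8$ are not optimal. Since $\lambda_0=1/d<\kappa$ in the definition of $V_d$, we have $V_d<\kappa^{M/2}$. So no quorum with $d\ge3$ has orthogonal regression vectors, as was also conjectured in \cite{ir}.

\begin{table}[h]
\caption{\label{tab}Optimal quorums. The MUB quorum takes $d-1$ vectors from each of $d+1$ bases and has $\mathcal A=2(d^2-1)$.}
\begin{tabular}{lcccccc}
\hline\hline
$d$ & 3 & 4 & 5 & 6 & 7 & 8\\
\hline
$d(d+1)$ & 12 & 20 & 30 & 42 & 56 & 72\\
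$A_d$ & 13.40 & 22.53 & 33.48 & 46.32 & 61.08 & 77.77\\
$\mathcal A$ of the MUB quorum & 16 & 30 & 48 & -- & 96 & 126\\
\hline
$V_d$ & 0.158766 & 0.078434 & 0.040765 & 0.021859 & 0.011971 & 0.006655\\
Largest $\mathcal V$ in \cite{ir} & 0.158766 & 0.078434 & 0.040765 & 0.021804 & 0.006313 & 0.001803\\
\hline\hline
\end{tabular}
\end{table}

For large $d$ and $0<\epsilon\le4/9$, we have
\begin{equation*}
A(\epsilon)=d(d+1)+\frac d{(d+1)\epsilon^2}+\frac{2d\epsilon^2}{1+\epsilon}+O(1).
\end{equation*}
Hence $\epsilon_*\sim(2d)^{-1/4}$ and $A_d=d(d+1)+2\sqrt{2d}+O(d^{1/4})$. Wherever a SIC exists, the relative cost of using the fewest projectors is therefore of order $d^{-3/2}$, instead of the factor of two paid by the MUB quorum. The two criteria also lead to opposite tilts in large dimensions. The volume is maximized by moving the vectors away from the deleted one, and for $d\ge16$ the MSE is minimized by moving them towards it.

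In conclusion, the optimal minimal measurement sets for LRE are tilted SICs. Two limitations remain. For $9\le d\le15$ we have proved MSE optimality only to within $0.05\%$. Also, the bounds of properties 1 and 3 are attained precisely when a SIC exists, so attaining $V_d$ in every dimension is equivalent to the existence of SICs in every dimension. The asymptotic gain of a factor of two does not depend on that existence problem.

\end{document}
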